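\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\src}{\operatorname{src}}
\newcommand{\scope}{\operatorname{scope}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}
\title{Conditioning Causal Implicit Generative Models\\ with the Optimal Number of Generator Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of conditioning in a causal implicit generative model. Such a model samples from any interventional distribution in one forward pass, but conditioning it by rejection on $n$ labels with $r$ values each can take $r^n$ passes. We treat the mechanisms as arbitrary black boxes and draw the observed labels from the model. We show that, for every causal graph, the optimal number of mechanism evaluations is $r^{w}$ up to logarithmic factors, where $w$ is a rational number given by linear programs on the graph. Latent confounders and high dimensional variables are allowed, and no positivity or smoothness is assumed. We then show that $w$ lies between $\sqrt{\beta/2}-3/2$ and $2\beta$, where $\beta$ is the block number of the graph joining the labels that share noise, and that both orders of growth occur. A second sampler is polynomial in the size of the model as well. Together these results give a dichotomy: a family of causal graphs can be conditioned with polynomially many evaluations if and only if its block number is bounded. Both samplers return the noise, so they also answer counterfactual queries.
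\end{abstract}

\section{Introduction}
A causal implicit generative model is a generator wired according to a causal graph. Each variable is computed by its own network from its parents and its own noise. Kocaoglu et al.\ \cite{CausalGAN} introduced these models in order to sample from both \emph{interventional} and \emph{conditional} distributions. The two tasks have very different costs. To intervene on some labels, one overwrites their values and runs the generator once. To condition on them, one has to find noise under which the generator would have produced those values by itself. The networks supply no likelihoods, and \cite{CausalGAN} uses rejection sampling.

As an example, take a generator of scenes made of $n$ image patches. Each patch has a label with $r$ possible values, and neighboring patches share a hidden layout variable. Suppose we are given the labels of one generated scene and want another scene with the same labels. Rejection sampling may need $r^n$ passes. It ignores the causal graph, although the graph says that distant patches have no noise in common. How much can the graph save?

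The classical answer is that inference is governed by the treewidth of the moral graph. For implicit models this is wrong in both directions. We will see that on a hidden Markov chain, which has treewidth one, no algorithm improves on the exponent of rejection sampling. In contrast, a grid of patches needs only polynomially many evaluations. Even when every pair of labels has its own confounder, the exponent drops from $n$ to $\Theta(\sqrt n)$. Our main result gives the exponent for every graph.

\begin{theorem}[Informal]\label{thm:informal}
Fix a causal graph and a set of labels with $r$ values each. Up to logarithmic factors in $r$, the number of mechanism evaluations that is necessary and sufficient to condition an arbitrary generator on its labels is $r^{w}$. Here $w$ is the conditioning width of Definition \ref{def:width}.
\end{theorem}

Join two labels when some noise variable reaches both without passing through another label, and call the result the \emph{evidence graph}. Its \emph{block number} is the largest $k$ for which there are $k$ vertices, no two of which can be separated by deleting fewer than $k$ other vertices.

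\begin{corollary}[Informal]\label{cor:informal}
A family of causal graphs can be conditioned with a number of evaluations polynomial in $r$ and in the number of variables if and only if its evidence graphs have bounded block number.
\end{corollary}

Our contributions are the following:
\begin{itemize}
\item We define the conditioning width $w$ and give a sampler that attains the exponent $w$ on every model.
\item We prove a matching unconditional lower bound, for every causal graph and every adaptive randomized algorithm.
\item We bound $w$ above and below in terms of the block number, and show that neither bound can be improved by more than a constant factor.
\item We give a sampler that is polynomial in the size of the model when the block number is bounded. For binary labels it replaces $2^n$ by a polynomial, with no assumption on the mechanisms.
\item The results above count evaluations and do not restrict other computation. For positive mechanisms we also characterize polynomial running time, under a standard complexity assumption. It requires bounded treewidth of the evidence graph.
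\end{itemize}

\section{Related Work}
The difficulty of conditioning a feedforward causal generator has been noted before. In \cite{Modular}, the authors arrange their training procedure so as to avoid it. In \cite{IDGEN}, conditional queries are answered by training an additional network on generated samples. In \cite{Graham}, differentiable generators are conditioned by a Markov chain that is asymptotically exact. For models given by explicit tables, bounded treewidth is sufficient for exact inference \cite{LS} and, under further hypotheses, necessary \cite{CSH}. We are not aware of an earlier characterization of the cost of conditioning for black-box mechanisms.

The closest algorithms recombine samples of independent variables. They include tensor Monte Carlo \cite{TMC}, product-form estimators \cite{Product} and divide-and-conquer sequential Monte Carlo \cite{DaC}. In \cite{DaCtheory}, the last method is shown to satisfy moment inequalities and limit theorems. In \cite{CD}, the sample size needed by importance sampling is shown to be about the exponential of a relative entropy. These works analyze particular estimators, whereas we optimize over all algorithms. Our sampler for bounded treewidth is an instance of \cite{DaC}, and its variance calculation is in the spirit of \cite{CDG}.

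Several other ideas are borrowed. Choosing sample sizes by the chain rule follows the covering lemmas of information theory \cite{EGK}. Adapting the order of evaluation to an information profile is reminiscent of submodular width \cite{Marx}. Our importance weights combine the balance heuristic \cite{VG} with planted particles \cite{PMCMC}. Our arrays of copies resemble causal inflation \cite{Inflation}. The hard instances use generic linear maps as in network coding \cite{KM}, and the running time reduction follows the pattern of \cite{Grohe}. For blocks in graphs we rely on \cite{Blocks,Weissauer}.

\section{Background}
\subsection{Causality Basics}
Let $G$ be a directed acyclic graph on a set $V$ of $d$ vertices. A \emph{model} on $G$ consists of independent noise variables $U=(U_v)_{v\in V}$ with joint law $P$, and measurable mechanisms $f_v$. It generates
\[
X_v=f_v(X_{Pa(v)},U_v),\qquad v\in V .
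\]
All variables take values in standard Borel spaces. A latent confounder is a vertex like any other. An intervention replaces some mechanisms by constants \cite{Pearl}.

An algorithm knows $G$ and may draw noise for free. Its only access to the mechanisms is a \emph{call}, which evaluates one $f_v$ at an argument of its choice.

Fix a nonempty set $L\subseteq V$ of $n$ \emph{labels}, each with values in $[r]$, where $r\ge2$. Let $\pi_\ell$ be the law of $U$ given $X_L=\ell$. Running the generator on a sample from $\pi_\ell$ gives a conditional sample. Running it on the same noise under an intervention gives a counterfactual sample.

Suppose an algorithm receives $\ell$ and returns a noise vector with law $\hat\pi_\ell$. Its \emph{error} is $\E_\ell\,\mathrm{TV}(\hat\pi_\ell,\pi_\ell)$, where $\ell$ is distributed as $X_L$. Let $Q(G,L,r)$ be the least number of calls with which a single algorithm has error at most $1/4$ on every model.

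\subsection{Graph Basics}
In a tree-decomposition of a graph, an \emph{adhesion set} is the intersection of two adjacent bags. The \emph{torso} of a bag is the subgraph it induces, with an edge added between any two vertices that lie in a common adhesion set. We use two facts about the block number.

\begin{proposition}[{\cite[Theorems 1 and 3]{Weissauer}}]\label{prop:blocks}
Let $\Gamma$ have block number $\beta$, and let $k=\max(\beta,2)$.
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ has a tree-decomposition whose adhesion sets have size at most $k$, and in which every torso has at most $k$ vertices of degree at least $2k(k-1)$.
\item Every nonempty vertex set $S$ contains a vertex $t$ from which there do not exist $2\beta$ paths to $S\setminus\{t\}$ that are disjoint apart from $t$.
\end{enumerate}
\end{proposition}

\section{Conditioning Causal Implicit Generative Models}
Run the generator on noise $u$ under $do(X_L=\ell)$. Define the \emph{test} $\phi_e(u)$ to be $1$ if the mechanism $f_e$ would have returned $\ell_e$ in this run, and $0$ otherwise. Evaluating a test takes at most $d$ calls. For $T\subseteq L$ put
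\[
\phi_T=\prod_{e\in T}\phi_e,\qquad Z(T)=\int\phi_T\,dP .
\]
These quantities depend on $\ell$, and we write $Z_\ell$ when needed. Labels are always listed in a topological order.

\begin{lemma}\label{lem:basic}
(i) $X_L(u)=\ell$ if and only if $\phi_L(u)=1$. Hence $\pi_\ell$ has density $\phi_L/Z(L)$ with respect to $P$.

(ii) For $T\subseteq L$ and any probability kernels $q_e$,
\[
\sum_{\ell}Z_\ell(T)\prod_{e\notin T}q_e(\ell_e\mid\ell_{<e})=1 .
\]
In particular, $\E_\ell[Z_\ell(L\setminus S)/Z_\ell(L)]\le r^{|S|}$ for every $S\subseteq L$.
\end{lemma}
\begin{proof}
The ordinary run and the intervened run agree up to the first label $e$ whose mechanism does not return $\ell_e$. This gives (i). For (ii), fix $u$. The test $\phi_e(u)$ depends only on $\ell_{\le e}$, and given $\ell_{<e}$ it equals $1$ for exactly one value of $\ell_e$. Sum over the labels from last to first, then integrate over $u$. Uniform kernels give the final claim.
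\end{proof}

\begin{definition}
The set $\src(e)$ of \textbf{sources} of a label $e$ consists of $e$ and every non-label vertex that has a directed path to $e$ with no label in its interior. For $v\in V$ and $A\subseteq V$ put
\[
\scope(v)=\{e\in L: v\in\src(e)\},\qquad \In(A)=\{e\in L:\src(e)\subseteq A\}.
\]
The \textbf{evidence graph} $\Gamma$ has vertex set $L$, and joins two labels when they have a common source. We write $\Delta=\max_v|\scope(v)|$.
\end{definition}

The test $\phi_e$ depends only on $u_{\src(e)}$. Thus $\In(A)$ is the set of labels that can be tested from $u_A$. For a vector $m$ we abbreviate $m(A)=\sum_{v\in A}m_v$.

\begin{definition}\label{def:width}
A \textbf{profile} is a pair $(m,\rho)\in[0,\infty)^V\times[0,1]^L$ such that
\begin{equation}\label{eq:profile}
m(V)=\rho(L),\qquad m(A)\ge\rho(\In(A))\quad\text{for all }A\subseteq V .
\end{equation}
The \textbf{conditioning width} of $(G,L)$ is
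\begin{equation}\label{eq:width}
w=\max_{(m,\rho)}\ \max_{\emptyset\ne S\subseteq L}\ \min_{A:\ \In(A)\cap S\neq\emptyset}\ \big[\,m(A)-\rho(\In(A)\setminus S)\,\big],
\end{equation}
where the first maximum is over profiles.
\end{definition}

For each $S$ this is a linear program, so $w$ is rational and is attained at a rational profile. To interpret it, think of $U_v$ as having $m_v$ relevant digits in base $r$, and of the label $e$ as revealing $\rho_e$ digits. Suppose the labels outside $S$ have been dealt with. The bracket counts the digits of $u_A$ that these labels leave undetermined. An algorithm can make progress by enumerating those digits for any $A$ that allows it to test a new label. The width measures the worst point at which it can be stuck.

\section{Conditional Samplers}
\subsection{Profile Sampler}\label{sec:profile}
A \emph{pool} of size $N=(N_v)_{v\in V}$ consists of $N_v$ independent copies of each $U_v$. An \emph{index} $i\in\prod_v[N_v]$ selects a noise vector $u^i$. To \emph{plant} $u$ in a pool, choose a uniformly random index and overwrite the selected copies with $u$.

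The sampler has a parameter $C$. Let $\cN$ be the set of sizes $N$ whose entries are powers of two and at most $Cr^n$.

\textbf{Solving a pool:} Start with $S=L$, and with all indices as \emph{survivors}. While $S\ne\emptyset$, do the following.
\begin{enumerate}
\item Choose the $t\in S$ for which the survivors have the fewest distinct restrictions to $\src(t)$, breaking ties in a fixed order.
\item If there are more than $Cr^w$ restrictions, abort.
\item Evaluate $\phi_t$ once for each restriction, discard the survivors that fail, and remove $t$ from $S$.
\end{enumerate}
If this finishes with at least one survivor, the \emph{score} $\psi$ of the pool is the number of indices divided by the number of survivors. Otherwise $\psi=0$.

\textbf{Drawing a particle:} Choose $N\in\cN$ uniformly, draw a pool of size $N$, and solve it. If its score is zero, the particle has weight $W=0$. Otherwise let $u=u^i$ for a uniformly random survivor $i$. For every other size in $\cN$, draw a pool, plant $u$ in it, and solve it. Let $\bar\psi$ be the average of the $|\cN|$ scores. The particle is $u$, with weight $W=1/\bar\psi$.

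\textbf{Output:} Draw $K=\lceil C|\cN|\rceil$ independent particles, and return one with probability proportional to its weight. If all weights vanish, return anything.

The right pool size depends on the unknown mechanisms, and even on the sample that is being sought. The weights allow the sampler to try all sizes without counting any part of $\pi_\ell$ twice.

\subsection{Elimination Sampler}\label{sec:elim}
The set $\cN$ is exponentially large in $d$. Our second sampler avoids this, at the price of a larger exponent.

It maintains a set $R$ of remaining labels, a number $c$, and a partition of the noise coordinates into \emph{bundles}. Each bundle $x$ has a law $\mu_x$ and a scope. The scope is a subset of $R$ that contains every remaining label whose test depends on $x$. Initially $R=L$, $c=1$, and the bundles are the variables $U_v$ with their own laws and scopes.

A \emph{step} is specified by sets $F\subseteq J\subseteq R$ and a family $\cX$ of bundles. The family must include every bundle whose scope meets $F$, and the scopes of its members must lie in $J$. The step draws independent copies of the bundles in $\cX$ from their laws, in one of two ways.

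\textbf{Plain step:} The index set is $I=[N]$. Each index has its own copy of every bundle in $\cX$.

\textbf{Grid step:} The index set is $I=[M]^J$. A bundle $x\in\cX$ has one copy for each element of $[M]^{\scope(x)}$. The index $i$ uses the copy named by its restriction to $\scope(x)$.

In both cases let $u^i$ be the values selected by $i$, and let $I_+=\{i:\phi_F(u^i)=1\}$. Replace $\cX$ by a single bundle with scope $J\setminus F$, whose law is that of $u^i$ for uniform $i\in I_+$. Multiply $c$ by $|I_+|/|I|$, and remove $F$ from $R$.

When $R$ is empty, return $\hat Z=c$ and a draw $\hat u$ from the product of the bundle laws. If some $I_+$ is empty, return $\hat Z=0$ and an arbitrary $\hat u$. The schedule of steps is fixed in advance, and is given in Section \ref{app:elim}.

\section{Theoretical Guarantees}
\subsection{A Single Causal Graph}
Our main result matches the Profile Sampler with a lower bound.

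\begin{theorem}[Theorem \ref{thm:informal} formal]\label{thm:main}
For every $G$, $L$ and $\eps\in(0,1)$, there is a value of $C$ for which the Profile Sampler has error at most $\eps$ on every model and makes $O(r^w(\log r)^{2d})$ calls. Conversely, $Q(G,L,r)=\Omega(r^w)$ as $r\to\infty$. The constants depend only on $G$, $L$ and $\eps$.
\end{theorem}
\begin{proof}
See Sections \ref{app:upper} and \ref{app:lower}.
\end{proof}

When $w>1$, the lower bound also holds for algorithms that return only $X_V$ and not the noise. We show this at the end of Section \ref{app:lower}. Next we relate $w$ to familiar quantities.

\begin{theorem}\label{thm:bounds}
Let $\beta$ be the block number of $\Gamma$. Then
\[
\Delta\le w\le\sqrt{n\Delta}\qquad\text{and}\qquad\sqrt{\beta/2}-\tfrac32\le w\le2\beta .
\]
\end{theorem}
\begin{proof}
See Section \ref{app:bounds}.
\end{proof}

\subsection{Extension to Families of Graphs}
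The following bounds are explicit in the size of the model. Call $\ell$ \emph{$\delta$-positive} if each label mechanism $f_e$ returns $\ell_e$ with probability at least $\delta$, whatever the values of its parents.

\begin{theorem}\label{thm:elim}
Let $\eps\in(0,1)$. With a suitable schedule, the Elimination Sampler has error at most $\eps$ on every model, and satisfies $\E|\hat Z/Z(L)-1|\le\eps$, at either of the following costs.
\begin{enumerate}[label=(\roman*)]
\item With $k=\max(\beta,2)$, it makes at most $nd\,\lceil4n(k+1)r/\eps^2\rceil^{2k(k-1)}$ calls.
\item Given an optimal tree-decomposition of $\Gamma$, of width $\tau$, it uses $O(n^2d\,r^{\tau+1}/\eps^2)$ calls and operations on values.
\end{enumerate}
The same guarantees hold for each individual $\delta$-positive $\ell$, with $1/\delta$ in place of $r$.
\end{theorem}
\begin{proof}
See Section \ref{app:elim}.
\end{proof}

\begin{corollary}[Corollary \ref{cor:informal} formal]
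For a family $\mathcal C$ of pairs $(G,L)$, the quantity $Q(G,L,r)$ is bounded on $\mathcal C$ by a polynomial in $d$ and $r$ if and only if the evidence graphs have bounded block number.
\end{corollary}
\begin{proof}
Sufficiency is Theorem \ref{thm:elim}(i). If the block number is unbounded, then by Theorem \ref{thm:bounds} some member has $w$ larger than the degree of the polynomial. Fix that member, let $r\to\infty$, and apply Theorem \ref{thm:main}.
\end{proof}

Part (ii) of Theorem \ref{thm:elim} gives polynomial running time for bounded treewidth, where the decomposition can be found in linear time \cite{Bodlaender}. For $\delta$-positive evidence this condition is also necessary, even when the mechanisms are visible.

\begin{theorem}\label{thm:time}
Let $\mathcal C$ be a recursively enumerable family whose evidence graphs have unbounded treewidth. Consider inputs consisting of a member of $\mathcal C$, Boolean circuits for the mechanisms with uniform bits as noise, and $\delta$-positive binary evidence $\ell$. Suppose one can sample from $\pi_\ell$, within total variation $1/4$, in time polynomial in the input length and $1/\delta$. Then $k$-\textsc{Clique} has a randomized fixed-parameter algorithm.
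\end{theorem}
\begin{proof}
See Section \ref{app:time}.
\end{proof}

\section{Results for Specific Causal Graphs}
\textbf{Polytrees:} If the skeleton of $G$ is a forest, then $w=\Delta$. Indeed, the sets $\src(e)$ are subtrees, so their intersection graph $\Gamma$ is chordal. By the Helly property every clique of $\Gamma$ lies in a scope. Hence $\tau+1=\Delta$, and Theorems \ref{thm:main}, \ref{thm:bounds} and \ref{thm:elim}(ii) give the claim. A hidden Markov chain with $n$ observed labels has $\Delta=n$, so there the exponent of rejection sampling is optimal.

\textbf{Complete evidence graphs:} If one vertex causes all $n$ labels, then $w=\beta=n$. If instead each pair of labels has its own confounder, and there are no other vertices, then $\beta=n$ and $\Delta=2$. Therefore
\[
\sqrt{n/2}-\tfrac32\le w\le\sqrt{2n}.
\]
So both bounds in terms of $\beta$ are attained up to constant factors, and with the same evidence graph.

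\textbf{Grids and expanders:} If $\Gamma$ has maximum degree $D$, then $\beta\le D+1$. Polynomially many calls therefore suffice, although the treewidth can be linear in $n$.

\section{Conclusion}
We determined the exponent of conditioning for every causal graph, and identified bounded block number as the condition for polynomially many calls. The exact exponent is asymptotic in $r$, and its logarithmic factor grows with the graph. Our bound that is polynomial in the size of the model has exponent $O(\beta^2)$, and we do not know whether this can be reduced to $O(w)$. The lower bounds use vector-valued vertices and worst-case mechanisms. They show that a better sampler has to use some property of the mechanisms beyond the causal graph.

{\small
\begin{thebibliography}{99}
\bibitem{TMC} L. Aitchison. Tensor Monte Carlo: particle methods for the GPU era. In \emph{NeurIPS}, 2019.
\bibitem{PMCMC} C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72, 2010.
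\bibitem{Bodlaender} H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25, 1996.
\bibitem{Blocks} J. Carmesin, R. Diestel, M. Hamann, and F. Hundertmark. $k$-blocks: a connectivity invariant for graphs. \emph{SIAM J. Discrete Math.}, 28, 2014.
\bibitem{CDG} F. C\'erou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.}, 47, 2011.
\bibitem{CSH} V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In \emph{UAI}, 2008.
\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{Edmonds} J. Edmonds. Systems of distinct representatives and linear algebra. \emph{J. Res. Nat. Bur. Standards}, 71B, 1967.
\bibitem{EGK} A. El Gamal and Y.-H. Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.
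\bibitem{Graham} M. Graham and A. Storkey. Asymptotically exact inference in differentiable generative models. In \emph{AISTATS}, 2017.
\bibitem{Grohe} M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{J. ACM}, 54, 2007.
\bibitem{Hoffman} A. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{CausalGAN} M. Kocaoglu, C. Snyder, A. G. Dimakis, and S. Vishwanath. CausalGAN: Learning causal implicit generative models with adversarial training. arXiv:1709.02023, 2017.
\bibitem{KM} R. Koetter and M. M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Trans. Netw.}, 11, 2003.
\bibitem{Product} J. Kuntz, F. Crucinio, and A. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. \emph{Stat. Comput.}, 32, 2022.
\bibitem{DaCtheory} J. Kuntz, F. Crucinio, and A. Johansen. The divide-and-conquer sequential Monte Carlo algorithm: theoretical properties and limit theorems. arXiv:2110.15782.
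\bibitem{LS} S. Lauritzen and D. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. \emph{J. R. Stat. Soc. B}, 50, 1988.
\bibitem{Lin} B. Lin. Constant approximating $k$-clique is W[1]-hard. In \emph{STOC}, 2021.
\bibitem{DaC} F. Lindsten et al. Divide-and-conquer with sequential Monte Carlo. \emph{J. Comput. Graph. Stat.}, 26, 2017.
\bibitem{Marx} D. Marx. Tractable hypergraph properties for constraint satisfaction and conjunctive queries. \emph{J. ACM}, 60, 2013.
\bibitem{Pearl} J. Pearl. \emph{Causality}. Cambridge University Press, 2009.
\bibitem{IDGEN} M. M. Rahman, M. Jordan, and M. Kocaoglu. Conditional generative models are sufficient to sample from any causal effect estimand. In \emph{NeurIPS}, 2024.
\bibitem{Modular} M. M. Rahman and M. Kocaoglu. Modular learning of deep causal generative models for high-dimensional causal inference. In \emph{ICML}, 2024.
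\bibitem{RS} N. Robertson and P. Seymour. Graph minors V: Excluding a planar graph. \emph{J. Combin. Theory B}, 41, 1986.
\bibitem{VG} E. Veach and L. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH}, 1995.
\bibitem{Weissauer} D. Wei{\ss}auer. On the block number of graphs. arXiv:1702.04245.
\bibitem{Inflation} E. Wolfe, R. Spekkens, and T. Fritz. The inflation technique for causal inference with latent variables. \emph{J. Causal Inference}, 7, 2019.
\end{thebibliography}}

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}\label{app:upper}
The sampler solves at most $K|\cN|$ pools, each with at most $ndCr^w$ calls. Since $|\cN|=O((\log r)^d)$, the bound on calls follows. It remains to bound the error.

The constants $C_0,C_1,\dots$ below depend only on $G$, $L$ and $\eps$, and $C$ is chosen large in terms of them. Write $Z(T\mid u_A)$ for the expectation of $\phi_T$ when the coordinates in $A$ are fixed to $u_A$ and the others are drawn from $P$.

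\paragraph{Step 1: Information inequalities.}
Draw $u\sim P$ and put $\ell=X_L(u)$, so that $u\sim\pi_\ell$ given $\ell$. Order $V$ arbitrarily. By the chain rule, the density of $\pi_\ell$ factors as
\[
\phi_L(u)/Z(L)=\prod_vp_v(u_v\mid u_{<v}),
\]
where each $p_v(\cdot\mid u_{<v})$ is a probability density with respect to the law of $U_v$. Define
\[
\tilde m_v=\log_rp_v(u_v\mid u_{<v}),\qquad\tilde\rho_e=-\log_r\Pr(\ell_e\mid\ell_{<e}).
\]
Then $\tilde\rho\ge0$ and $\tilde m(V)=\tilde\rho(L)=-\log_rZ(L)$.

For all $e\in L$, $T\subseteq L$ and $A\subseteq V$, each of the following random variables has expectation at most one:
\begin{equation}\label{eq:three}
r^{\tilde\rho_e-1},\qquad Z(T)\,r^{\tilde\rho(T)},\qquad\frac{Z(T\mid u_A)}{Z(T)\,r^{\tilde m(A)}} .
\end{equation}
For the first, this holds because $\ell_e$ has $r$ values. For the second, apply Lemma \ref{lem:basic}(ii) with the true conditional probabilities as kernels. For the third, the expectation given $\ell$ is at most
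\[
\frac1{Z(T)}\int Z(T\mid u_A)\prod_{v\notin A}p_v(u_v\mid u_{<v})\,dP(u).
\]
Integrating the coordinates outside $A$ from last to first removes the product, and what remains equals one.

By Markov's inequality and a union bound, with probability at least $1-\eps/4$ all the variables in \eqref{eq:three} are at most some $C_0\ge1$. Fix such a pair $(u,\ell)$.

\paragraph{Step 2: A nearby profile.}
Let $\gamma=\log_rC_0$. The first variable in \eqref{eq:three} gives $\tilde\rho_e\le1+\gamma$. The third, with $T=\emptyset$ and $A=\{v\}$, gives $\tilde m_v\ge-\gamma$. For $T=\In(A)$ we have $Z(T\mid u_A)=1$, so the second and third together give
\[
\tilde m(A)\ge\tilde\rho(\In(A))-2\gamma .
\]
Thus $(\tilde m,\tilde\rho)$ violates each linear constraint in the definition of a profile by at most $2\gamma$.

Hoffman's theorem \cite{Hoffman} states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix. So there is a profile $(m,\rho)$ within $C_1\gamma$ of $(\tilde m,\tilde\rho)$ in every coordinate. Note that $r^{C_1\gamma}=C_0^{C_1}$ does not depend on $r$.

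Let $N_v$ be the least power of two that is at least $\max(1,r^{\tilde m_v})$, and put $N(A)=\prod_{v\in A}N_v$. For all $A$ and $T$ we then have
\begin{equation}\label{eq:sizes}
r^{\tilde m(A)}\le N(A)\le C_2r^{m(A)},\qquad Z(T)\le C_2r^{-\rho(T)} .
\end{equation}
Since $m_v\le n$, the size $N$ belongs to $\cN$.

\paragraph{Step 3: The planted pool of size $N$ is solved.}
Plant $u$ in a pool of size $N$. For $T\subseteq\In(A)$, let $H(A,T)$ be the number of tuples in $\prod_{v\in A}[N_v]$ that pass all tests in $T$. Classify the tuples by the set $B\subseteq A$ on which they use the planted copies. By \eqref{eq:three} and \eqref{eq:sizes},
\[
\E H(A,T)\le\sum_{B\subseteq A}\frac{N(A)}{N(B)}\,Z(T\mid u_B)\le2^dC_0\,N(A)Z(T).
\]
So with probability at least $1-\eps/4$,
\begin{equation}\label{eq:counts}
H(A,T)\le C_3\,N(A)Z(T)\qquad\text{for all $A$ and all }T\subseteq\In(A).
\end{equation}

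Assume \eqref{eq:counts}, and consider any stage of the solver, with current set $S\neq\emptyset$. By \eqref{eq:width} there are a set $A$ and a label $t\in\In(A)\cap S$ with $m(A)-\rho(\In(A)\setminus S)\le w$. Every survivor passes the tests in $\In(A)\setminus S$. Hence the number of restrictions of survivors to $\src(t)$ is at most
\[
H(A,\In(A)\setminus S)\le C_3C_2^2\,r^w\le Cr^w .
\]
The solver therefore never aborts. The planted index survives, and \eqref{eq:counts} with $A=V$ and $T=L$ gives $\psi\ge1/(C_3Z(L))$.

\paragraph{Step 4: The weights are correct.}
Now fix only $\ell$, and write $Z=Z(L)$. Let $\Lambda$ be the joint law of $u\sim P$ and of one pool of each size in $\cN$, each planted with $u$. The pools are independent given $u$, and the planted indices are recorded. Let $\Pi_\ell$ have density $\phi_L(u)/Z$ with respect to $\Lambda$. Its marginal on $u$ is $\pi_\ell$.

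Put $b=C_3|\cN|$ and $\eta_\ell=\Pi_\ell(\bar\psi<1/(bZ))$. Steps 1--3 show that $\E_\ell\,\eta_\ell\le\eps/2$.

Under $\Lambda$, the pool of any fixed size is an ordinary pool, its planted index $i$ is uniform and independent of it, and $u=u^i$. Choosing $i$ uniformly among the survivors instead changes the law by the factor $\phi_L(u)\psi$. Average over the first size chosen. It follows that, on the event of positive weight, a particle with its pools has density $\phi_L(u)\bar\psi$ with respect to $\Lambda$. So for every nonnegative function $h$ of the particle and its pools,
\[
\E[Wh]=Z\int h\,\mathbf 1\{\bar\psi>0\}\,d\Pi_\ell .
\]
In particular $\E W\le Z$.

Let $D$ be a measurable set of noise vectors. By symmetry among the particles, and Jensen's inequality applied to the sum of the other $K-1$ weights,
\[
\hat\pi_\ell(D)\ge K\,\E\frac{W\,\mathbf 1\{u\in D\}}{W+(K-1)Z}
=\int_{u\in D,\ \bar\psi>0}\frac{KZ}{1/\bar\psi+(K-1)Z}\,d\Pi_\ell .
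\]
Outside a set of $\Pi_\ell$-measure $\eta_\ell$, the integrand is at least $K/(b+K-1)\ge1-b/K$. Hence
\[
\mathrm{TV}(\hat\pi_\ell,\pi_\ell)\le\eta_\ell+b/K\le\eta_\ell+C_3/C .
\]
Take $C\ge2C_3/\eps$ and average over $\ell$.\qed

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}\label{app:lower}
Take a rational profile $(m,\rho)$ and a set $S$ that attain \eqref{eq:width}. Let $M$ be a common denominator of the entries. For large $r$, Bertrand's postulate gives a prime $q$ with $q^M\le r/10$ and $q^M=\Omega(r)$.

Let $U_v$ be uniform on $\mathbb F_q^{Mm_v}$. Each non-label vertex outputs its own noise, together with all the noise it receives from its non-label parents. Then $f_e$ can compute any function of $u_{\src(e)}$. We make the labels outside $S$ linear functions and the labels in $S$ random functions.

\paragraph{Step 1: The labels outside $S$.}
Form a matrix with $Mm_v$ columns for each $v\in V$ and $M\rho_e$ rows for each $e\notin S$. An entry is an independent indeterminate if $v\in\src(e)$, and is zero otherwise. Over any field, the rank of such a matrix is the size of a maximum matching among its nonzero entries \cite{Edmonds}. By K\"onig's theorem this is the least number of rows and columns that cover those entries.

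Fix $B\subseteq V$, delete the columns of $B$, and consider any cover of what remains. Let $A$ consist of $B$ and the vertices all of whose columns are in the cover. Every row of a label outside $S\cup\In(A)$ must then be in the cover. So the remaining matrix has rank at least
\begin{equation}\label{eq:rank}
M\min_{A\supseteq B}\big[\,m(A\setminus B)+\rho\big(L\setminus(S\cup\In(A))\big)\,\big].
\end{equation}
These finitely many rank bounds are witnessed by nonzero minors. Their product is a nonzero polynomial whose degree does not depend on $q$. For large $q$ we can therefore substitute elements of $\mathbb F_q$ so that all the bounds hold.

Let each label $e\notin S$ output the product of its rows with $u$. It takes at most $q^M\le r$ values. Let $\mathcal K$ be the kernel of the whole matrix.

For $B=\emptyset$, \eqref{eq:profile} and \eqref{eq:rank} show that the matrix has full row rank. Hence
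\[
\dim\mathcal K=Mm(V)-M\rho(L\setminus S)=M\rho(S)\le M|S| .
\]
Now take $B=\src(t)$ with $t\in S$. The subspace $\{u\in\mathcal K:u_B=0\}$ has dimension at most $Mm(V\setminus B)$ minus the quantity \eqref{eq:rank}. Subtract this from $\dim\mathcal K$ and use $m(V)=\rho(L)$. We find that the projection of $\mathcal K$ to $\src(t)$ has dimension at least
\begin{equation}\label{eq:proj}
M\min_{A\supseteq\src(t)}\big[\,m(A)-\rho(\In(A)\setminus S)\,\big]\ge Mw .
\end{equation}

\paragraph{Step 2: The labels in $S$.}
Let each $t\in S$ output $g_t(u_{\src(t)})$, where the $g_t$ are independent uniformly random functions into $[r]$. Draw $u^*\sim P$ and put $\ell=X_L(u^*)$. Call $u$ a \emph{hit} if $u_{\src(t)}=u^*_{\src(t)}$ for some $t\in S$.

Every vector consistent with $\ell$ lies in $u^*+\mathcal K$. A member of this coset that is not a hit is consistent with $\ell$ with probability $r^{-|S|}$. So the expected number of consistent vectors that are not hits is at most $q^{M|S|}r^{-|S|}\le1/10$. An exact sample from $\pi_\ell$ is thus a hit with probability at least $9/10$.

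Given $g$ and $\ell$, both an exact sample and the output of an algorithm are independent of $u^*$. So an algorithm with error at most $1/4$ on every model outputs a hit with probability at least $9/10-1/4$.

\paragraph{Step 3: Hits are hard to find.}
The same experiment can be generated in another order. Draw $u^*$, uniform values $\ell_S$, and uniformly random functions $g^0_t$, all independently. Obtain $g_t$ from $g_t^0$ by changing its value at $u^*_{\src(t)}$ to $\ell_t$.

Run the algorithm on input $\ell$ with $g^0$ in place of $g$. This run is independent of $u^*$ given $\ell_{L\setminus S}$. It coincides with the true run until some $g_t$ is evaluated at $u^*_{\src(t)}$. Given $\ell_{L\setminus S}$, the vector $u^*$ is uniform on a coset of $\mathcal K$. By \eqref{eq:proj}, each $u^*_{\src(t)}$ is then uniform on at least $q^{Mw}$ values.

An algorithm with $Q$ calls makes at most $Q$ guesses at these values through its calls, and at most $n$ through its output. Hence it outputs a hit with probability at most $(Q+n)q^{-Mw}$. Comparing with Step 2 gives $Q\ge q^{Mw}/2-n=\Omega(r^w)$.\qed

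\paragraph{Returning only $X_V$.}
In these models $X_V$ displays the noise of every non-label vertex. Given an exact conditional sample of $X_V$, the noise of the labels can be filled in one label at a time by rejection, with at most $nr$ calls on average. Stopping after $20nr$ calls adds at most $1/20$ to the error, and the proof above tolerates this. So when $w>1$, returning $X_V$ alone also takes $\Omega(r^w)$ calls.

\subsection{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
\paragraph{$w\ge\Delta$.}
Choose $v$ such that $S=\scope(v)$ has size $\Delta$. Put $m_v=\Delta$ and $\rho=1$ on $S$, with all other entries zero. If $\In(A)$ meets $S$, then $v\in A$. So this is a profile, and every bracket in \eqref{eq:width} equals $\Delta$.

\paragraph{$w\le\sqrt{n\Delta}$.}
Fix a profile and a set $S$. The choice $A=V$ gives the bracket $\rho(S)\le|S|$. Also
\[
\sum_{t\in S}m(\src(t))\le\Delta\,m(V)\le n\Delta,
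\]
so some choice $A=\src(t)$ gives a bracket of at most $n\Delta/|S|$. The smaller of the two is at most $\sqrt{n\Delta}$.

\paragraph{$w\le2\beta$.}
Fix a profile and a set $S$, and take $t\in S$ from Proposition \ref{prop:blocks}(ii). By Menger's theorem there is a set $D\not\ni t$ of at most $2\beta-1$ labels that meets every path from $t$ to $S\setminus\{t\}$. Let $R$ be the component of $t$ in $\Gamma-D$, so that $R\cap S=\{t\}$. Let $A=\bigcup_{e\in R}\src(e)$.

We have $R\subseteq\In(A)$, and every label outside $R\cup D$ lies in $\In(V\setminus A)$. Applying \eqref{eq:profile} to $V\setminus A$ gives $m(A)\le\rho(R\cup D)$. Therefore
\[
m(A)-\rho(\In(A)\setminus S)\le\rho(R\cup D)-\rho(R\setminus\{t\})\le|D|+1\le2\beta .
\]

\paragraph{$w\ge\sqrt{\beta/2}-3/2$.}
We may assume $\beta\ge2$. Take $\beta$ labels, no two of which can be separated by fewer than $\beta$ vertices.

We first show that any two of them, $x$ and $y$, are joined by $\beta-1$ internally disjoint paths. If they are not adjacent, this follows from Menger's theorem. Suppose they are adjacent, and that a set $D$ of at most $\beta-3$ vertices separates them in $\Gamma-xy$. Some chosen label $z$ lies outside $D\cup\{x,y\}$. By symmetry we may assume that $z$ is not in the component of $x$ in $\Gamma-xy-D$. Then $D\cup\{y\}$ separates $x$ from $z$ in $\Gamma$, a contradiction. So $\Gamma-xy$ contains $\beta-2$ such paths, and the edge $xy$ is one more.

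Put $s=\lceil\sqrt{\beta/2}\rceil$ and $h=\beta-s\ge1$. Call $s$ of the chosen labels \emph{sinks} and the other $h$ \emph{hubs}, and let $S$ be the set of sinks. For each hub $i$ and sink $j$, discard the at most $s-1$ paths between them that contain another sink. This leaves $h$ internally disjoint paths $P_{i,j,1},\dots,P_{i,j,h}$ from $i$ to $j$.

For each edge of each path, create a \emph{token} and place it at a common source of the two ends of that edge. Create two kinds of \emph{links}:
\begin{itemize}
\item Link consecutive tokens of a path, and charge the link to the label between them.
\item For $j\ge2$, link the first token of $P_{i,j,a}$ to the first token of $P_{i,1,a}$, and charge the link to hub $i$.
\end{itemize}
The tokens and links form $h^2$ disjoint trees, one for each pair $(i,a)$. Both ends of a link charged to $e$ are placed in $\src(e)$. No sink is charged. Any other label is charged at most $hs$ links of each kind.

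Define
\[
m_v=\frac{\#\{\text{tokens at }v\}}{2hs},\qquad
\rho_e=\frac{\#\{\text{links charged to }e\}}{2hs}\ \ (e\notin S),\qquad
\rho_t=\frac h{2s^2}\ \ (t\in S).
\]
All entries of $\rho$ are at most one, since $2s^2\ge\beta>h$. There are $h^2$ more tokens than links and $\rho(S)=h^2/(2hs)$, so $m(V)=\rho(L)$.

For any $A$, the tokens placed in $A$ and the links charged to $\In(A)\setminus S$ form a forest. The number of its components is
\[
2hs\,\big[\,m(A)-\rho(\In(A)\setminus S)\,\big].
\]
So the bracket is always nonnegative. If $\In(A)$ contains a sink, then $A$ holds a token from each of the $h^2$ trees, and the bracket is at least $h/(2s)=\rho(S)$. This proves \eqref{eq:profile}, and also gives
\[
w\ge\frac h{2s}=\frac\beta{2s}-\frac12\ge\sqrt{\beta/2}-\frac32 .\tag*{\qed}
\]

\subsection{Proof of Theorem \ref{thm:elim}}\label{app:elim}
\paragraph{One step.}
Fix $\ell$ with $Z(L)>0$. Let $\mu$ be the product of the current bundle laws, and put $Y(T)=c\int\phi_T\,d\mu$ for $T\subseteq R$. After a failure we set $Y=0$. Primes denote quantities after a step.

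Let $\xi$ be a fresh sample of the bundles outside $\cX$. For bounded $h$ and $T\subseteq R'$, the definition of the step gives
\begin{equation}\label{eq:step}
c'\int h\,\phi_T\,d\mu'=\frac c{|I|}\sum_{i\in I}\E_\xi\big[(h\,\phi_{T\cup F})(u^i,\xi)\big].
\end{equation}
Each pair $(u^i,\xi)$ has law $\mu$. Taking $T=R'$ and iterating over the steps, we get
\begin{equation}\label{eq:unbiased}
\E[\hat Z\,h(\hat u)]=\int h\,\phi_L\,dP .
\end{equation}

Define the \emph{overlap} $O\subseteq J$ of two indices $i,i'$ as follows. In a plain step, $O=J$ if $i=i'$, and $O=\emptyset$ otherwise. In a grid step, $O=\{e\in J:i_e=i'_e\}$. In both cases, $i$ and $i'$ use different copies of every bundle whose scope is not contained in $O$.

Use \eqref{eq:step} to expand $Y'(R')Y'(T)$, with independent samples $\xi$ and $\xi'$. The term for $(i,i')$ involves
\[
\phi_R(u^i,\xi)\,\phi_{T\cup F}(u^{i'},\xi')\le\phi_R(u^i,\xi)\,\phi_{(T\cup F)\setminus O}(u^{i'},\xi').
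\]
The last factor depends only on $\xi'$ and on copies that $i$ does not use. So the two factors on the right are independent. Conditionally on the state before the step, we obtain
\begin{equation}\label{eq:second}
\E\big[Y'(R')\,Y'(T)\big]\le Y(R)\;\E_O\,Y\big((T\cup F)\setminus O\big),
\end{equation}
where $O$ is the overlap of two independent uniform indices.

\paragraph{All steps.}
Let $O_1,O_2,\dots$ be independent overlaps, one for each step. At the end, $\hat Z^2=Y(\emptyset)Y(\emptyset)$. Apply \eqref{eq:second} from the last step to the first. At step $j$ take $T=R'\setminus\bigcup_{j'>j}O_{j'}$, and note that the later overlaps are disjoint from $F$. Since $Y=Z$ initially, the result is
\[
\E\hat Z^2\le Z(L)\;\E\,Z\Big(L\setminus\bigcup_jO_j\Big).
\]
The laws of the $O_j$ do not depend on $\ell$. So \eqref{eq:unbiased} and Lemma \ref{lem:basic}(ii) give
\begin{equation}\label{eq:variance}
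\E_\ell\,\E\big(\hat Z/Z(L)-1\big)^2\le\prod_j\E\,r^{|O_j|}-1 .
\end{equation}
If $\ell$ is $\delta$-positive, then $Z(L\setminus S)\le\delta^{-|S|}Z(L)$, because the noise of a label affects only its own test. In that case \eqref{eq:variance} holds for this $\ell$ alone, with $1/\delta$ in place of $r$.

We have
\[
\log\E\,r^{|O|}\le r^{|J|}/N\ \ \text{for a plain step},\qquad\log\E\,r^{|O|}\le|J|\,r/M\ \ \text{for a grid step}.
\]
If these terms sum to at most $\eps^2/2$, then \eqref{eq:variance} is at most $\eps^2$, and so $\E|\hat Z/Z(L)-1|\le\eps$. By \eqref{eq:unbiased},
\[
\hat\pi_\ell(D)-\pi_\ell(D)=\E\big[(1-\hat Z/Z(L))\,\mathbf 1\{\hat u\in D\}\big]
\]
for every measurable $D$. The error is therefore at most $\eps$ as well. It remains to give the schedules.

\paragraph{Schedule for (ii).}
The tree-decomposition yields an order of the labels with the following property. If each label in turn is deleted and its remaining neighbors are made pairwise adjacent, then no label has more than $\tau$ neighbors when it is deleted.

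Follow this order, using plain steps with $F=\{e\}$. Let $\cX$ consist of the bundles whose scope contains $e$, and let $J$ be the union of their scopes. By induction every scope is a clique of the current graph, so $|J|\le\tau+1$. The choice $N=\lceil2nr^{\tau+1}/\eps^2\rceil$ suffices, and the total cost is $O(nNd)$.

\paragraph{Schedule for (i).}
Root the decomposition of Proposition \ref{prop:blocks}(i). Let $B_t$ be the bag at node $t$, and let $A_t$ be its intersection with the parent bag, with $A_t=\emptyset$ at the root. The sets $F_t=B_t\setminus A_t$ partition $L$. Let $H_t\subseteq F_t$ consist of the labels of degree at least $2k(k-1)$ in the torso of $t$, so that $|H_t|\le k$.

Let $\Gamma^+$ be $\Gamma$ with every adhesion set made into a clique. We process children before parents, and skip nodes with $F_t=\emptyset$. Between nodes we maintain that every scope is a clique of $\Gamma^+$.

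Suppose we have reached $t$. Let $e\in F_t$, and let $f$ be a remaining label adjacent to $e$ in $\Gamma^+$. Some bag at or below $t$ contains both labels. Since $f$ was not eliminated below $t$, it lies in $B_t$. Hence every scope that meets $F_t$ is a clique of the torso of $t$. We now perform two steps, with $M=\lceil4n(k+1)r/\eps^2\rceil$.
\begin{enumerate}
\item A grid step with $F=F_t\setminus H_t$ and $J=B_t$, where $\cX$ consists of all bundles whose scope meets $F_t$. For $e\in F$, the value $\phi_e(u^i)$ depends only on the entries of $i$ at $e$ and at its neighbors in the torso. So $\phi_e$ has to be evaluated at most $M^{2k(k-1)}$ times. The new bundle has scope $A_t\cup H_t$, of size at most $2k$.
\item A plain step on this bundle, with $F=H_t$, $J=A_t\cup H_t$ and $N=M^{2k}$. Each test in $H_t$ is evaluated $N\le M^{2k(k-1)}$ times. The new scope is $A_t$, which is a clique of $\Gamma^+$.
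\end{enumerate}
At most $n$ nodes are processed, and their bags have total size at most $n(k+1)$. So the grid steps contribute at most $n(k+1)r/M\le\eps^2/4$ to the sum above. The plain steps contribute at most $n(r/M)^{2k}\le\eps^2/4$. The number of calls is at most $ndM^{2k(k-1)}$.\qed

\subsection{Proof of Theorem \ref{thm:time}}\label{app:time}
Lin \cite{Lin} gives a fixed-parameter reduction from $k$-\textsc{Clique} to the following problem with parameter $K$: distinguish graphs $H$ that have a clique of size $K$ from graphs that have no clique of size $K/2$ or more. We solve this problem using the sampler. We may assume $K\ge4$.

By the excluded grid theorem \cite{RS}, a graph of large enough treewidth contains a subdivided wall. It therefore contains disjoint paths $P_1,\dots,P_K$ and disjoint paths $P'_1,\dots,P'_K$ such that every $P_i$ meets every $P'_j$. Enumerate $\mathcal C$ until an evidence graph with such paths appears. The time this takes depends only on $K$. Add isolated vertices to $H$ so that its order $q$ is a power of two and at least $10\cdot2^n$.

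For each edge of each of the $2K$ paths, create a token that is a uniformly random vertex of $H$. Make the token part of the noise of a common source of the two ends of that edge. Forward the noise as in Section \ref{app:lower}. The labels perform two kinds of checks:
\begin{itemize}
\item Each interior vertex of a path checks that its two tokens on that path are equal.
\item For each $(i,j)$, one vertex of $P_i\cap P'_j$ takes an incident token from each of the two paths. It checks that they are equal if $i=j$, and that they are adjacent in $H$ if $i\ne j$.
\end{itemize}
A label outputs $1$ if all its checks succeed. Otherwise it outputs $1$ with probability $\delta=q^{-11}$. The evidence that all labels equal $1$ is $\delta$-positive, and the circuits have size polynomial in $q$ and $d$.

Under $\pi_\ell$, an assignment of the tokens has probability proportional to the weight $\delta^b$, where $b$ is the number of labels with a failed check. Each path is constant between failing labels, and each label lies on at most two paths. So at most $q^{2K+2b}$ assignments have a given set of $b$ failing labels. The total weight of the assignments with $b>K/4$ is therefore at most
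\[
2^nq^{2K-9K/4}\le1/10 .
\]

Run the sampler, and accept if its output has $b\le K/4$. If $H$ has a $K$-clique, then some assignment has weight one. We then accept with probability at least $10/11-1/4>1/2$.

Conversely, suppose an assignment has $b\le K/4$. For at least $K-2b\ge K/2$ values of $i$, neither $P_i$ nor $P'_i$ contains a failing label. For each such $i$, both paths carry one and the same vertex of $H$. These vertices are pairwise adjacent, so $H$ has a clique of size at least $K/2$. Thus we never accept a graph without such a clique.\qed

\end{document}
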